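# Switched Linear Systems Whose Long Input Delay Can Be Compensated Exactly but Not Robustly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two seven-dimensional linear systems with state-dependent switching for which exact predictor feedback compensates every constant input delay $D$. Their modes share one input vector, one stabilizing gain, and one quadratic Lyapunov function. For the first system and $D\ge15$, every causal controller is destabilized, from almost every initial state, by a delay perturbation whose size and rate are arbitrarily small and decay exponentially. For the second system and $D\ge4$, every causal controller is destabilized, from suitable initial states, by disturbances or by measurement errors below any prescribed positive continuous function of time. Even without perturbations, the second system then admits no continuous stabilizing controller, and the sampled Euler predictor fails for every step size.

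## I. Introduction

Input delay and state-dependent switching occur together in vehicle, epidemic, and networked control. Katsanikakis, Bekiaris-Liberis, and Bresch-Pietri [1] recently proved that, for a well-posed switched linear system with suitable quadratic Lyapunov functions, an exact predictor compensates a constant delay of any length. They leave the accuracy and complexity of its implementation for future study. In applications the delay fluctuates, measurements are inexact, and the predictor is computed numerically. It is therefore natural to ask whether their theorem has a robust version, possibly with a different controller.

Without switching, the answer is positive. Linear predictor feedback tolerates delay perturbations whose size and rate are uniformly small, are small in $L^1$ or on average, or tend to zero [2]. For small perturbations no rate bound is needed [3]. Under regularity conditions, nonlinear designs tolerate delay perturbations locally [2], as well as numerical [4] and neural [5] approximation of the predictor. Input-to-state stability carries over from the delay-free loop when prediction errors obey continuous bounds [6]. On the negative side, particular discontinuous or predictive feedback laws can have no robustness [7], [8], and delays that jump by a whole sampling period can defeat every controller [9]. We know of no earlier plant that is robustly stabilizable without delay and stabilizable for every constant delay, yet for which arbitrarily small delay perturbations defeat every controller.

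In this paper we construct such a plant within the class of [1], together with a variant that also rules out approximate implementations. The main difficulty is that a delay perturbation has no effect on a constant input. A controller with exact measurements can thus wait until its prediction is exact and then act, in the spirit of [10]. Our plant forces the input to vary. We show that any such variation allows a tiny change of time to alter a future mode, after the input for that mode has been issued. We use a textbook nonsmooth oscillator [11]. Choosing the worse of two outcomes that a controller cannot distinguish is a standard device in lower bounds for feedback, see, e.g., [12].

Section II defines the problem and the plants. Section III states and proves the two main results. Section IV applies them to specific implementations, and Section V concludes.

## II. Problem Formulation and Plant Design

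### A. Switched Linear Systems With Perturbed Input Delay

We consider
$$\dot X=A_{\sigma(X)}X+B_{\sigma(X)}u,\qquad u(t)=U(t-D-\delta(t))+d(t),\qquad Y=X+E.\tag{1}$$
Here $\sigma(X)=i$ on $\Omega_i$, and the finitely many sets $\Omega_i$ partition the state space. The delay perturbation $\delta$, the disturbance $d$, and the measurement error $E$ are zero unless stated otherwise. The hypotheses of [1] are the following.

**Assumption 2.1.** From every initial state, under every $u\in L^2_{\rm loc}$ and under $u=K_{\sigma(X)}X$, there is exactly one Carathéodory solution on $\mathbb R_+$. It switches finitely often in bounded time.

**Assumption 2.2.** There are gains $K_i$, matrices $Q_i>0$, and quadratic forms $V_i$ that agree on the switching surfaces. On $\Omega_i$, the form $V_i$ lies between positive multiples of $|X|^2$, and its derivative along $(A_i+B_iK_i)X$ is at most $-X^TQ_iX$.

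Under these assumptions the law $U(t)=K_{\sigma(P(t))}P(t)$, with the exact predictor $P(t)=X(t+D)$, is globally exponentially stabilizing for every $D>0$ [1, Theorem 3.1].

Fix an initial input $U_0\in L^2[-D,0]$. A *causal controller* is any map from continuous signals $Y$ to inputs $U\in L^2_{\rm loc}(\mathbb R_+)$ such that $U|_{[0,t]}$ depends only on $Y|_{[0,t]}$. The closed loop is solved by the method of steps. We single out two classes.

- A controller is *continuous* if $Y|_{[0,t]}\mapsto U|_{[0,t]}$ is continuous from the supremum norm to $L^1$, for every $t$.
- A controller is *tame* if, for fixed times $0=t_0<t_1<\cdots\to\infty$, it sets $U(t)=\Phi_i(Y(t_0),\dots,Y(t_i))$ on $[t_i,t_{i+1})$, where each $\Phi_i$ is bounded and definable in $\mathbb R_{\rm an,exp}$ on every ball.

Definable maps include all finite compositions of arithmetic operations, comparisons, exponentials, logarithms, and analytic functions restricted to compact boxes. They are also closed under infima over definable sets. We need one fact about them. Since $\mathbb R_{\rm an,exp}$ is o-minimal [13], a definable function on an interval is continuous and monotone on each piece of a finite partition into intervals and points [14, Ch. 3].

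### B. Plant Design and Nominal Properties

Let $X=(x,y,z,w,c)$, with scalars $x,y,z$, an oscillator $w=(p,q)$, and a clock $c=(c_1,c_2)$. Let $J$ be the counterclockwise rotation by $\pi/2$. For $j=0,\dots,5$, let $S_j$ be the sector of polar angles $[j\pi/3,(j+1)\pi/3)$, with the origin added to $S_0$. Set $F(0)=0$ and
$$F(w)=J^j(-1,1)^T\quad\text{for } w\in J^j\{p>0,\ q\ge0\},\quad j=0,\dots,3.$$
Set $g(p)=2$ for $p>0$ and $g(p)=1$ otherwise. With $\lambda=1/18$, $\gamma=128$, and $\kappa\in\{0,1\}$, the plant $\Sigma_\kappa$ is
$$\dot X=-\lambda X+G(X)+Bu,\qquad B=(1,0,\dots,0)^T.\tag{2}$$
The clock component of $G$ is $G_c=\frac\pi3Jc$. Its other nonzero components are as follows.

| Stage | Clock | Components |
|---|---|---|
| mix | $c\in S_0\cup S_3$ | $G_z=\gamma\lvert y\rvert+\lvert c_1\rvert$ and $G_w=\lvert y\rvert F(w)$ |
| kick | $c\in S_1\cup S_4$ | $G_x=g(p)z$ on $S_1$, and $G_x=-g(p)z$ on $S_4$ |
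| load | $c\in S_2\cup S_5$ | $G_y=x$, and $G_q=-\kappa z$ if $z>0$, $q>0$, $p\ne0$ |

These cases partition $\mathbb R^7$ into finitely many polyhedral cones on which $G$ is linear, so (2) has the form (1). As [1] allows, the cones need not be closed or full-dimensional. A solution that runs along a boundary follows the vector field of the cone containing it.

**Lemma 2.3 (nominal properties).** Both plants satisfy Assumptions 2.1 and 2.2, with a common gain and a common Lyapunov function.

*Proof.* Let $KX=-Lx$ and $V=x^2+y^2+\alpha^2z^2+b^2|w|^2+|c|^2$, with $0<\alpha\le1$ and $b>0$. In every mode, $u=KX$ gives
$$\begin{aligned}\dot V&\le-2\lambda V-2Lx^2+2|x|(2|z|+|y|)+2\alpha^2|z|(\gamma|y|+|c|)+2b^2|w|(\sqrt2|y|+|z|)\\&\le-2\lambda V-2Lx^2+\tfrac6\alpha|x|\sqrt V+\big[2\alpha(\gamma+1)+5b/\alpha\big]V.\end{aligned}$$
Choose $\alpha$ and then $b$ so that the bracket is at most $\lambda/2$, and take $L=9/(\alpha^2\lambda)$. Young's inequality gives $\dot V\le-\lambda V$, which proves Assumption 2.2.

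**From now on, lower-case state variables denote the components of $Z(t)=e^{\lambda t}X(t)$.** By positive homogeneity,
$$\dot Z=G(Z)+Bv,\qquad v=e^{\lambda t}u.\tag{3}$$
The clock is autonomous. Each stage lasts one time unit, unless $c=0$, in which case mixing lasts forever.

During mixing, $y$ is constant. If $y=0$, so is $w$. Suppose $y\neq0$. The times at which exactly one coordinate of $w$ vanishes form a null set, because that coordinate has derivative $\pm|y|$ there. The quantity $r=|p|+|q|$ has zero derivative in the open quadrants and almost everywhere on $\{w=0\}$, so it is constant. If $r>0$, it follows that
$$w=r\,\Theta(\phi),\qquad\dot\phi=|y|/r,\qquad\Theta(j+\nu)=J^j(1-\nu,\nu)^T\quad(j\in\mathbb Z,\ 0\le\nu<1).\tag{4}$$
This is a solution, and it changes quadrant finitely often in bounded time.

During a kick, $y,z,w$ are constant. During loading, $z,p$ are constant, and $q$ either is constant or decreases linearly and stops on reaching zero. In every stage, therefore, the switching times depend only on the state at its start. The remaining equations are linear, whether $v$ is prescribed or $v=-Lx$. This proves Assumption 2.1. ∎

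**Remark 2.4.** The theorem of [1] thus applies to both plants. Moreover, when $D=0$, the function $V$ shows that $U=KY$ gives input-to-state stability with respect to $d$ and $E$. The failures below are caused by the delay.

## III. Instability Analysis

We say that a solution *diverges* if $\liminf_{t\to\infty}e^{-\lambda t}|X(t)|>0$.

**Theorem 3.1.** Consider $\Sigma_0$ with $D\ge15$, any causal controller, any $U_0$, and any initial state with $w\ne0$ and $c\ne0$. For every $\varepsilon\in(0,1)$ there are $T\geq0$ and $\delta\in C^1(\mathbb R_+)$, vanishing on $[0,T]$, such that
$$|\delta(t)|+|\dot\delta(t)|\le\varepsilon e^{-2\lambda(t-T)},\qquad t\ge T,\tag{5}$$
and the solution diverges. This remains true if, at each time $t$, the controller also knows $\delta$ on $[0,t+D-15]$.

For the second result, let $X_s$ be the state with $x=0$, $y=z=1$, $w=(s,0)$, and $c=(1,0)$.

**Theorem 3.2.** Consider $\Sigma_1$ with $D\ge4$, $U_0=0$, and any causal controller. Let $\varepsilon:\mathbb R_+\to(0,\infty)$ be any continuous function.

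(a) For every sufficiently small $s>0$, some disturbance with $|d(t)|\le\varepsilon(t)$ makes the solution from $X_s$ diverge.

(b) For some $s\in(0,1)$, some continuous error with $|E(t)|\le\varepsilon(t)$ makes the solution from $X_s$ diverge.

(c) If the controller is continuous or tame, the unperturbed solution from $X_s$ diverges for some $s\in(0,1)$.

We prove five lemmas and then deduce both theorems.

Suppose that the clock is on the positive $c_1$-axis at time $0$. Cycle $k$ is the interval $[3k,3k+3]$, and a subscript $k$ on $x,y,z,w,p,r,\phi$ denotes the value at time $3k$. For $r_k>0$, integrating (3) gives
$$z_{k+1}=z_k+\gamma|y_k|+\beta,\qquad\beta=|c|\int_0^1\cos\frac{\pi t}3\,dt>0,\tag{6}$$
$$\theta_k=\phi_k+\frac{|y_k|}{r_k},\qquad g_k=\begin{cases}2,&\theta_k\in(-1,1)+4\mathbb Z,\\1,&\text{otherwise},\end{cases}\qquad f_k=(-1)^kg_kz_{k+1},\tag{7}$$
$$x_{k+1}=x_k+f_k+\int_{3k}^{3k+3}v(t)\,dt,\tag{8}$$
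$$y_{k+1}=a_k+f_k,\qquad a_k=y_k+x_k+\int_0^3\min\{1,3-t\}\,v(3k+t)\,dt.\tag{9}$$
Here $\theta_k$ is the phase after mixing and $f_k$ is the total kick. Note that $z$ never decreases, and that $r$ never increases and never reaches zero. For $\kappa=0$, the radius $r$ is constant and $\phi_{k+1}=\theta_k$.

Let $h$ be the piecewise linear function that equals $0$ outside $[2,6]$, equals $1$ on $[3,5]$, and interpolates linearly in between. Let $\Lambda(t)$ be the total loading time in $[t,12]$. Define
$$\psi(t)=e^{\lambda t}h(t)-e^{\lambda(t-3)}h(t-3),\qquad\omega(t)=e^{\lambda t}\Lambda(t).$$
Then $\psi$ is continuous and supported in $[2,9]$, with $|\psi|\le2$ and $\int\psi=0$. The weight $\omega$ is Lipschitz, and $\omega\ge1$ on $[0,11]$.

**Lemma 3.3 (time change).** There are increasing $C^1$ diffeomorphisms $\tau_\eta$ of $[0,15]$, for $0\le\eta\le1/4$, that equal the identity outside $[2,9]$ and satisfy $|\tau_\eta(t)-t|+|\dot\tau_\eta(t)-1|\le C\eta$, with an absolute constant $C$. For every $\bar u\in L^2[0,15]$, the map $\eta\mapsto\bar u\circ\tau_\eta$ is continuous into $L^1$, and
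$$\int_0^{12}\omega\,(\bar u\circ\tau_\eta)=\int_0^{12}\omega\bar u+\eta\int\psi\bar u.\tag{10}$$

*Proof.* We use the monotone transport between two densities. On $[0,10]$ we have $\omega+\eta\psi\ge1/2$. Define $\tau_\eta$ there by
$$\int_0^{\tau_\eta(t)}(\omega+\eta\psi)=\int_0^t\omega.$$
Since $\int\psi=0$, this is the identity on $[0,2]\cup[9,10]$, and we extend it by the identity. From $\omega\ge1$ we get $|\tau_\eta(t)-t|\le\eta\int|\psi|\le14\eta$. Differentiation gives
$$\dot\tau_\eta(t)=\frac{\omega(t)}{(\omega+\eta\psi)(\tau_\eta(t))}.$$
This yields the rate bound and, by substitution, (10). Finally, $\tau_\eta$ depends continuously on $\eta$, and $\dot\tau_\eta$ is uniformly bounded away from zero. Continuity into $L^1$ follows by approximating $\bar u$ with continuous functions. ∎

**Lemma 3.4 (growth over six cycles).** Let $\kappa=0$, $z_0\ge2^{16}r>0$, and $\bar\eta=2^{14}r/z_0$. For every $\bar u\in L^2[0,15]$ there is $\eta\in[0,\bar\eta]$ such that the input $v(t)=e^{\lambda t}\bar u(\tau_\eta(t))$ on $[0,15]$ gives $z_6\ge9z_0$, whatever the later input.

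*Proof.* By (6), it suffices to obtain $|y_j|\ge z_0/16$ for some $j\le5$.

*Case 1: $|\int\psi\bar u|\le z_0/2$.* Take $\eta=0$. Since $y$ integrates $x$ during loading,
$$\Delta_k:=y_{k+2}-2y_{k+1}+y_k=\int_{3k+2}^{3k+3}\big(x(t+3)-x(t)\big)dt=f_{k+1}+\int h(t-3k)v(t)\,dt.$$
Consequently,
$$\Delta_0-e^{-3\lambda}\Delta_1=f_1-e^{-3\lambda}f_2+\int\psi\bar u\le-z_0/2,$$
because $f_1\le-z_0$ and $f_2>0$. The left side has modulus at most $8\max_{j\le3}|y_j|$, which gives the required bound.

*Case 2: $|\int\psi\bar u|>z_0/2$.* Regard all quantities as functions of $\eta\in[0,\bar\eta]$. If $j\le4$ and $g_0,\dots,g_{j-1}$ are constant, then (6)–(9) and Lemma 3.3 show that $x_k,y_k,a_k,\theta_k,z_{k+1}$ are continuous for $k\le j$.

We claim that $g_0,\dots,g_4$ are not all constant. Suppose they are, and write $\operatorname{osc}$ for the oscillation over $[0,\bar\eta]$. By (7) and continuity, $\operatorname{osc}\theta_k\le2$ for $k\le4$. Since
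$$z_{k+1}=z_0+\gamma r(\theta_k-\phi_0)+(k+1)\beta,$$
we get $\operatorname{osc}f_k\le4\gamma r$. Also, $|y_4|=r(\theta_4-\theta_3)$ has oscillation at most $4r$. The continuous function $y_4$ either vanishes somewhere or has constant sign, so $\operatorname{osc}y_4\le8r$. On the other hand, integrating (3) gives
$$y_4=y_0+4x_0+\sum_{k=0}^3(4-k)f_k+\int_0^{12}\omega\,(\bar u\circ\tau_\eta).$$
By (10),
$$8192\,r=\frac{\bar\eta z_0}2<\bar\eta\Big|\int\psi\bar u\Big|\le8r+40\gamma r=5128\,r.$$
This contradiction proves the claim.

Let $j\le4$ be the first index for which $g_j$ is not constant. By connectedness, some $\eta^*$ lies in the closures of both $\{g_j=1\}$ and $\{g_j=2\}$. In
$$y_{j+1}=a_j+(-1)^jg_jz_{j+1},$$
the functions $a_j$ and $z_{j+1}$ are continuous. Approaching $\eta^*$ within the two sets therefore gives two limits of $y_{j+1}$ that differ by $z_{j+1}(\eta^*)\ge z_0$. One of them has modulus at least $z_0/2$, so $|y_{j+1}|\ge z_0/16$ for some $\eta$. ∎

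The remaining lemmas concern the setting of Theorem 3.2, in which $z\ge1$. Put
$$\rho_k=\min\Big\{2^{-14},\ \tfrac1{16}\min_{[0,3k+3]}\varepsilon\Big\},\qquad H_k(2)=(1-\rho_{k+1},1),\qquad H_k(1)=(1,1+\rho_{k+1}).$$

**Lemma 3.5 (phase selection).** Let $0<r_k\le1$ and $\theta_k\in4m+H_k(g^*)$, with $m\in\mathbb Z$ and $g^*\in\{1,2\}$. Then
$$g_k=g^*,\qquad w_{k+1}=\big(r_k(4m+1-\theta_k),\,0\big),\qquad0<r_{k+1}\le\rho_{k+1}.$$

*Proof.* Put $\nu=\theta_k-4m-1$. By (4), mixing ends at $w=r_k(-\nu,1-|\nu|)$. Thus $g_k=g^*$, $p\ne0$, and $0<q<1\le z$. The loading stage keeps $p$ fixed and brings $q$ to zero. ∎

**Lemma 3.6 (disturbance construction).** For $0<s\le\rho_1$, there is a disturbance with $|d(t)|\le\varepsilon(t)$ such that $|y_{k+1}|\ge z_k/3$ for all $k\ge1$.

*Proof.* For $k\ge1$, take $d(t)=\eta_ke^{-\lambda t}$ on the loading stage $[3k-1,3k)$, with $0\le\eta_k\le16r_k$. Take $d=0$ elsewhere. We maintain $0<r_k\le\rho_k$, which holds for $k=1$ and implies the bound on $d$.

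The parameter $\eta_k$ adds $\eta_k$ to $x_k$ and $\eta_k/2$ to $y_k$, and it does not affect $w_k$ or $z_k$. Since $D\ge4$, the values $U(t-D)$ for $t\le3k+3$ are already fixed at time $3k-1$. Let $a^0,z^0$ be the values that $a_k,z_{k+1}$ would take if $d$ vanished from that time on. Choose $g^*\in\{1,2\}$ with
$$|a^0+(-1)^kg^*z^0|\ge z^0/2\ge z_k/2.$$
As $\eta_k$ varies, $|y_k|$ covers an interval of length at least $4r_k$. Hence some $\eta_k$ gives $\theta_k\in4\mathbb Z+H_k(g^*)$, and Lemma 3.5 continues the induction.

Together, $\eta_k$ and $\eta_{k+1}$ move $a_k$ by at most $24r_k+8r_{k+1}\le32r_k$. They move $z_{k+1}$ by at most $8\gamma r_k$. By (9),
$$|y_{k+1}|\ge z_k/2-2080\,r_k\ge z_k/3.\qquad∎$$

**Lemma 3.7 (nested intervals).** Suppose that one of the following holds:

(i) $Y$ is $X$ with its oscillator coordinates replaced by zero;

(ii) $Y=X$ and the controller is continuous;

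(iii) $Y=X$ and the controller is tame.

Then there is $s\in(0,1)$ for which $r_k\le\rho_k$ and $|y_k|\ge z_k/3$ for all $k$.

*Proof.* We construct nonempty open intervals $I_k$, with $\overline{I_{k+1}}\subset I_k$ and with a distinguished endpoint $s_k$, such that the following hold on $I_k$.

1. We have $w_k=(p_k,0)$, where $p_k$ is continuous in $s$, $0<|p_k|\le\rho_k$, and $p_k\to0$ as $s\to s_k$.
2. We have $|y_k|\ge z_k/3$.
3. For each $j<k$, the gain $g_j$ is constant and $\theta_j\in4m_j+H_j(g_j)$ for a fixed integer $m_j$.

Start with $I_0=(0,\rho_0)$ and $s_0=0$, and suppose that $I_0,\dots,I_k$ have been constructed.

*Step 1: near $s_k$, the functions $y_k,z_{k+1},a_k$ are continuous and have finite limits.* Let $j<k$. On $I_{j+1}$, the variables $x,y,z$ in cycle $j$ are obtained by integration with the constant gain $g_j$. The oscillator moves only during mixing and loading, where, respectively,
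$$w(t)=|p_j|\,\Theta\Big(\phi_j+(t-3j)\frac{|y_j|}{|p_j|}\Big),\qquad q(t)=\max\{0,\ q(3j+2)-z_{j+1}(t-3j-2)\}.\tag{11}$$
Here $\phi_j\in\{0,2\}$ is constant, and $|p_j|$ is bounded away from zero on $\overline{I_{j+1}}$. The input acting in any cycle is determined by the measurements up to the start of that cycle. Induction on $j\le k$ now gives the following.

- In case (i), $Y|_{[0,3j]}$ is independent of $s\in I_j$. Indeed, $w$ affects the other coordinates only through $g_0,\dots,g_{j-1}$.
- In case (ii), the map $s\mapsto X|_{[0,3j]}$ extends continuously, in the supremum norm, from $I_j$ to $\overline{I_j}$. Indeed, given this for $j$, the input of cycle $j$ extends continuously in $L^1$. The formulas for that cycle, with $g_j$ held fixed, are then continuous on $\overline{I_{j+1}}$.
- In case (iii), $s\mapsto X(t)$ is bounded and definable on $I_j$ for each $t\le3j$. Indeed, given this for $j$, the finitely many input values of cycle $j$ are bounded and definable. Integration forms linear combinations of them, and (11) involves only finitely many linear pieces of $\Theta$.

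Take $j=k$ and use (6) and (9). This proves the assertion directly in cases (i) and (ii), and by piecewise continuity and monotonicity in case (iii).

*Step 2: choice of $I_{k+1}$.* Since $z_{k+1}\ge1$, the ratio $a_k/z_{k+1}$ has a finite limit $\ell$ at $s_k$. Choose $g^*\in\{1,2\}$ with $|\ell+(-1)^kg^*|\ge1/2$. On some open interval $I'\subset I_k$ with endpoint $s_k$, the functions of Step 1 are continuous and
$$|a_k+(-1)^kg^*z_{k+1}|\ge z_{k+1}/3.\tag{12}$$
The phase $\theta_k=\phi_k+|y_k|/|p_k|$ is continuous on $I'$. It tends to infinity at $s_k$, because $|y_k|\ge1/3$. For a large integer $m_k$, its range therefore contains the closure of $4m_k+H_k(g^*)$.

By the intermediate value theorem, there is an open interval $I_{k+1}$, with closure in $I'$, that $\theta_k$ maps into $4m_k+H_k(g^*)$, and with $\theta_k=4m_k+1$ at one endpoint $s_{k+1}$. Lemma 3.5 gives properties 1 and 3, and (12) gives property 2.

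The nested compact intervals $\overline{I_{k+1}}$ have a common point, and this point belongs to every $I_k$. ∎

*Proof of Theorem 3.1.* Keep $\delta=0$ initially. The radius $r>0$ is constant, while $z\to\infty$ by (6). Hence there is a time $T$ at which the clock is on the positive $c_1$-axis and
$$z(T)\ge2^{16}r,\qquad2^{14}Cr/z(T)\le\varepsilon/9.$$
Let $T_n=T+18n$. Suppose that $\delta$ is defined on $[0,T_n]$ and that $z(T_n)\ge9^nz(T)$. The signal
$$\bar u(t)=e^{\lambda T_n}U(T_n+t-D),\qquad0\le t\le15,$$
uses only inputs issued by time $T_n+15-D\le T_n$. It is therefore already determined, even with the stated advance knowledge of $\delta$.

Apply Lemma 3.4 with the time origin at $T_n$. Set $\delta(T_n+t)=t-\tau_\eta(t)$ for $0\le t\le15$, and $\delta(T_n+t)=0$ for $15\le t\le18$. Then $v(T_n+t)=e^{\lambda t}\bar u(\tau_\eta(t))$ on $[0,15]$, so $z(T_{n+1})\ge9z(T_n)$.

The resulting $\delta$ vanishes near every $T_n$, and so it is $C^1$. On $[T_n,T_{n+1}]$ it satisfies $|\delta|+|\dot\delta|\le\varepsilon9^{-n-1}$. Since $9>e^2=e^{36\lambda}$, we obtain (5) and $\liminf e^{-2\lambda t}z(t)>0$. Divergence follows from $|X(t)|\ge e^{-\lambda t}z(t)$. ∎

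*Proof of Theorem 3.2.* Use Lemma 3.6 for (a), case (i) of Lemma 3.7 for (b), and cases (ii) and (iii) for (c). In (b), the error is continuous and satisfies $|E(t)|\le r_k\le\varepsilon(t)$ during cycle $k$. In all cases $|y_{k+1}|\ge z_k/3$ for $k\ge1$. By (6), $z_{k+2}\ge(1+\gamma/3)z_k\ge9z_k$, and divergence follows as above. ∎

## IV. Implementation Examples

The first three examples concern $\Sigma_1$ with $D\ge4$, exact sampled measurements, and a zero-order hold.

*Euler predictor.* The simulations in [1] compute the predictor with the left-endpoint rule. With $N$ steps, this is a semialgebraic, locally bounded map of the current sample and the stored inputs. The controller is therefore tame, and by Theorem 3.2(c) it has a diverging solution for every $N$. The same holds if $N$ increases with time according to any prescribed schedule.

*Semi-explicit predictor.* The second scheme in [1] detects the switching instants and integrates exactly between them. Matrix exponentials on $[0,D]$ are definable, and so are exit times from polyhedral cones. Suppose that at sample $i$ the scheme detects at most $N_i$ switchings and then keeps the last mode. It is then tame and fails, for every sequence $N_i$.

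More generally, consider any stabilizing sampled algorithm with locally bounded output, built from the elementary operations of Section II-A. A computation with boundedly many operations is a finite decision tree, and hence is definable. At some sampling time, the algorithm must therefore use unboundedly many operations on a bounded set of data, even in exact real arithmetic.

*Learned predictors.* A neural operator with continuous activations, evaluated at the sampling times and multiplied by $K$, defines a continuous controller. It fails whatever its size and training. In contrast, a linear feedback suffices for $D=0$.

*Advance knowledge of the delay.* Consider $\Sigma_0$ with $D\geq15$ and $|\delta|+|\dot\delta|\le\varepsilon<1$. Let $t^+$ solve $t^+-D-\delta(t^+)=t$. If $\delta$ is known up to time $t+D+\varepsilon$, then $X(t^+)$ is determined at time $t$. As in [15], the law $U(t)=KX(t^+)$ gives $u=KX$ after time $D+\varepsilon$, and hence exponential decay. Knowing the delay $D+\varepsilon$ time units ahead is thus sufficient, whereas $D-15$ is insufficient by Theorem 3.1.

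## V. Conclusions and Future Works

The assumptions of [1] guarantee exact compensation of every constant input delay. We showed that they do not guarantee robustness to time-varying delay perturbations, disturbances, or measurement errors, for any choice of controller. Nor do they guarantee that a continuous or tame stabilizer exists. Adding a common input vector, gain, and Lyapunov function does not change this. The constants $15$ and $4$ are not optimized, and rescaling time gives examples for any prescribed $D>0$.

A robust version of [1] therefore needs further hypotheses. Our plants have discontinuous vector fields and no uniform dwell time, and the proofs use both features. We have not treated a constant delay mismatch, or determined the smallest dimension in which these phenomena occur.

## References

[1] A. Katsanikakis, N. Bekiaris-Liberis, and D. Bresch-Pietri, "Predictor-feedback stabilization of linear switched systems with state-dependent switching and input delay," arXiv:2603.20027, 2026.

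[2] N. Bekiaris-Liberis and M. Krstic, "Robustness of nonlinear predictor feedback laws to time- and state-dependent delay perturbations," *Automatica*, vol. 49, 2013.

[3] I. Karafyllis and M. Krstic, "Delay-robustness of linear predictor feedback without restriction on delay rate," *Automatica*, vol. 49, 2013.

[4] I. Karafyllis and M. Krstic, *Predictor Feedback for Delay Systems: Implementations and Approximations*. Birkhäuser, 2017.

[5] L. Bhan, P. Quawas, M. Krstic, and Y. Shi, "Sampling-horizon neural operator predictors for nonlinear control under delayed inputs," arXiv:2603.29119, 2026.

[6] R. Findeisen, L. Grüne, J. Pannek, and P. Varutti, "Robustness of prediction based delay compensation for nonlinear systems," arXiv:1105.3268, 2011.

[7] H. Hermes, "Discontinuous vector fields and feedback control," in *Differential Equations and Dynamical Systems*. Academic Press, 1967.

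[8] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, pp. 1729–1738, 2004.

[9] R. M. Jungers, A. D'Innocenzo, and M. D. Di Benedetto, "Modeling, analysis and design of linear systems with switching delays," arXiv:1401.1673, 2014.

[10] T. Insperger, "Act-and-wait concept for continuous-time control systems with feedback delay," *IEEE Trans. Control Syst. Technol.*, vol. 14, pp. 974–977, 2006.

[11] J. Cortés, "Discontinuous dynamical systems," *IEEE Control Systems Magazine*, vol. 28, no. 3, pp. 36–73, 2008.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, pp. 19–56, 1994.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

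[15] M. Krstic, "Lyapunov stability of linear predictor feedback for time-varying input delay," *IEEE Trans. Autom. Control*, vol. 55, pp. 554–559, 2010.
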